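# Trust Region Methods without Uniformly Accurate Models: Global Convergence for Regular Functions and Semismooth Equations

Claude

*Autonomous unpublished manuscript*

**Key Words:** nonsmooth optimization, trust region methods, semismooth Newton method, global convergence

## Abstract

Convergence theories for nonsmooth trust region (TR) methods ask the local models to be accurate uniformly in the base point. This excludes the directional derivative model of a regular function and the linear model of the semismooth Newton method. We replace uniformity by a one-sided condition at each single point, and accept a reduced radius only after a slightly larger one has failed the ratio test. The trust region is a Hilbert ball, the models are convex up to a bounded quadratic term, and the subproblems are solved with relative error tending to zero. A summable slack enters the test when the model is not first-order accurate at the iterate.

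In $R^n$, if the threshold of the test vanishes with the radius, every accumulation point is stationary. This holds for every Clarke regular function with upper semicontinuous first-order models. It also holds, with stationarity in the chain rule sense, for every convex function of a semismooth map with Gauss–Newton models. For a constant threshold we prove a sharp bound on the remaining nonstationarity in any Hilbert space. It yields strong, superlinear convergence from every starting point for locally Lipschitz, Newton differentiable equations, provided the local convex hulls of the derivatives are uniformly bounded and uniformly invertible and the threshold is small enough. The merit function is the nonsmooth residual norm, and no compactness is assumed.

## 1 Introduction

Consider the problem
$$\min f(x), \tag{1}$$
where $f$ is locally Lipschitz on a real Hilbert space $X$. A TR method minimizes a model $m_k(s)$ of $f(x_k+s)$ over a ball and compares the actual reduction with the predicted one. Dennis, Li and Tapia (1995) asked which conditions on the models guarantee three properties:

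1. The method stops only at stationary points.
2. Elsewhere it finds an acceptable step.
3. Its accumulation points are stationary.

They proposed an answer for Clarke regular $f$: the model should agree with $f$ to first order at each point and vary continuously. Their approach was taken up by Conn, Gould and Toint (2000, Chapter 11). For the classical radius rule, however, these pointwise conditions do not suffice (Example 4.8). Other theories, such as those of Qi and Sun (1994), Apkarian, Noll and Ravanbod (2016), and Christof, De los Reyes and Meyer (2020), assume some form of
$$f(x+s)\le m_x(s)+o(\|s\|)\quad\text{uniformly for } x \text{ near a given point.} \tag{2}$$

Two basic models violate (2) near a kink. One is $f(x)+f^\circ(x;s)$, for which Apkarian, Noll and Ravanbod show that the classical method fails. The other is $\|F(x)+Js\|$, where $J$ is one generalized Jacobian of a nonsmooth map $F$. This is the model behind the semismooth Newton method. The usual remedies gather information from nearby points, smooth the merit function, or fall back on a second algorithm. We show that both models can be used as they are, and that only the choice of the radius has to change.

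Fix the following data:

- a maximal radius $\Delta>0$;
- a nondecreasing threshold $c:(0,\Delta]\to(0,1)$, with $c_*=\lim_{\delta\downarrow0}c(\delta)$;
- tolerances $\varepsilon_k\in(0,1)$ with $\varepsilon_k\to0$;
- slacks $\eta_k\ge0$ with $\sum\eta_k<\infty$.

Put
$$ared_k(s)=f(x_k)-f(x_k+s),\qquad pred_k(s)=f(x_k)-m_k(s),\qquad P_k(\delta)=\sup_{\|s\|\le\delta}pred_k(s).$$
To *try* a radius $\delta$ is to compute a trial step $s$ with
$$\|s\|\le\delta,\qquad pred_k(s)\ge(1-\varepsilon_k)P_k(\delta). \tag{3}$$
The radius is *successful* if its trial step satisfies
$$ared_k(s)+\eta_k\ge c(\delta)\,pred_k(s). \tag{4}$$
Iteration $k$ of the algorithm is as follows.

**STEP 1:** Choose a model $m_k$ at $x_k$. If $0\in\partial m_k(0)$, stop.

**STEP 2:** Try $\delta=\Delta,\Delta/2,\Delta/4,\dots$ until a radius is successful. If $\delta=\Delta$, go to STEP 4. Otherwise set $\delta'=2\delta$.

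**STEP 3:** While $\delta'>(1+\varepsilon_k)\delta$, try $(\delta+\delta')/2$. Let it replace $\delta$ if it is successful, and $\delta'$ if it is not.

**STEP 4:** Set $\delta_k=\delta$, let $s_k$ be its trial step, and set $x_{k+1}=x_k+s_k$.

No function values, derivatives or radii from earlier iterations are used. With $\eta_k=0$ this is a descent method. Positive slacks are needed only when $m_k$ is not first-order accurate at $x_k$, and they may decay as fast as one likes.

Our main result, Theorem 4.4, assumes the three conditions of §2.2 and that either $c_*>0$ or $\dim X<\infty$. It states that every accumulation point $z$ satisfies
$$\sigma(z)\le\sqrt{c_*}\,L(z). \tag{5}$$
Here $\sigma(z)$ is the distance from the origin to the convex hull of the model slopes near $z$, and $L(z)$ is their largest norm. The factor $\sqrt{c_*}$ is optimal. The theorem has three consequences.

- In $R^n$ with $c_*=0$, the three properties hold for every regular function and every upper semicontinuous, uniformly weakly convex family of first-order models with parameters in a compact set (Corollary 4.5).
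- In $R^n$ with $c_*=0$, they hold for Gauss–Newton models of $h\circ F$, with $h$ convex and $F$ only semismooth. Stationarity is then meant in the sense of the chain rule (Corollary 4.6).
- For a Newton differentiable equation $F(x)=0$ in Hilbert space, a uniform invertibility condition and a small constant threshold give global, strong and superlinear convergence (Theorem 4.7).

The mechanism is simple. Near a nonstationary point, STEP 3 selects steps whose ratio is asymptotically at most $c_*$. A pointwise inequality, valid for both regular and semismooth functions, shows that steps with so little decrease cannot reduce the distance to that point quickly enough to reach it.

The closest earlier observation known to us is due to Asl and Overton (2020). For the function $a|u|+v$ they show that the gradient method jams when the Armijo constant exceeds $1/(1+a^2)$, and that otherwise the longest Armijo steps succeed. Inequality (5) turns their threshold into a general theorem. The parts of the algorithm are old. Bounding the ratio from both sides goes back to Goldstein (1965). Enlarging a successful radius before moving appears in Dennis and Schnabel (1983), and summable slack in Li and Fukushima (2000). The recursion for the squared distance in Lemma 4.3 is the one used for subgradient methods (Shor 1985), but we apply it at a nonstationary point, to show that the point repels.

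Our assumptions and the first two properties are in §2. In §3 we verify the assumptions for three classes of problems and discuss other work on each. The convergence proofs, and examples that delimit them, are in §4. Concluding remarks are in §5.

## 2 Assumptions

### 2.1 Notation and Terminology

The closed ball with center $z$ and radius $r$ is $B(z,r)$. Following Clarke (1983), $f^\circ(x;d)$ is the generalized directional derivative, $\partial f(x)$ is the generalized gradient, and $\partial F(x)$ is the generalized Jacobian. The function $f$ is *regular* if $f'(x;d)$ exists and equals $f^\circ(x;d)$ for all $x$ and $d$.

We use two standard facts in finite dimensions. First, $f^\circ(\cdot\,;d)$, $\partial f$ and $\partial F$ are upper semicontinuous. Second, a locally Lipschitz function with directional derivatives at $z$ satisfies $f(z+s)=f(z)+f'(z;s)+o(\|s\|)$.

**Definition 2.1** *Let $Y$ be a Hilbert space and let $F:X\to Y$ be locally Lipschitz. Let $\mathcal J(x)$ be nonempty sets of bounded linear operators, locally bounded in $x$. Then $F$ is Newton differentiable with derivative $\mathcal J$ if, for every $z$,*
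$$\sup_{J\in\mathcal J(x)}\|F(x)-F(z)-J(x-z)\|=o(\|x-z\|)\quad\text{as }x\to z. \tag{6}$$

This is the hypothesis of the local theory of Newton's method; see Hintermüller, Ito and Kunisch (2002). In finite dimensions, semismooth maps satisfy it with $\mathcal J=\partial F$ (Qi and Sun 1993). They include the piecewise $C^1$ maps and the locally Lipschitz semialgebraic maps (Bolte, Daniilidis and Lewis 2009).

### 2.2 Assumptions

For each $x$ we are given a nonempty set $\mathcal M(x)$ of models $m:X\to R$ with $m(0)=f(x)$. The algorithm may choose any $m_k\in\mathcal M(x_k)$.

**Assumption 2.1:** For every $z$ there are $r>0$ and $\kappa\ge0$ such that $m+\frac\kappa2\|\cdot\|^2$ is convex and continuous whenever $m\in\mathcal M(x)$ and $x\in B(z,r)$.

Thus $\partial m(s)=\partial(m+\frac\kappa2\|\cdot\|^2)(s)-\kappa s$. The set of model slopes near $z$ is
$$G_r(z)=\{g\in\partial m(s)\;:\;m\in\mathcal M(x),\ x\in B(z,r),\ \|s\|\le r\}.$$

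**Assumption 2.2:** For every $z$ there is $r>0$ such that $G_r(z)$ is bounded.

**Assumption 2.3:** For every $z$ and every $\varepsilon>0$ there is $r>0$ such that
$$\langle g,x-z\rangle\le f(x)-f(z)+\varepsilon\|x-z\| \tag{7}$$
whenever $x\in B(z,r)$, $m\in\mathcal M(x)$, $\|s\|\le r$ and $g\in\partial m(s)$.

Condition (2) compares $f$ and its model between two moving points. Condition (7) only looks back from $x$ to the fixed point $z$, and $r$ may depend on $z$ in any way. Define
$$\sigma(z)=\lim_{r\downarrow0}\operatorname{dist}\big(0,\operatorname{conv}G_r(z)\big),\qquad L(z)=\lim_{r\downarrow0}\ \sup_{g\in G_r(z)}\|g\|.$$
In §3 we show that $\sigma(z)=0$ implies the usual stationarity conditions.

### 2.3 Termination

**Lemma 2.2** *Let Assumption 2.1 hold. If the algorithm stops at $x_k$, then $\sigma(x_k)=0$. Otherwise iteration $k$ ends after finitely many trials, provided that $\eta_k>0$ or*
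$$f(x_k+s)\le m_k(s)+o(\|s\|)\quad\text{as }s\to0. \tag{8}$$

**Proof.** If the algorithm stops, then $0\in G_r(x_k)$ for every $r$. If it does not, then $m_k$ has a direction of descent at $0$, so $P_k(\delta)\ge a\delta$ for some $a>0$ and all small $\delta$. Also $P_k(\delta)<\infty$, because a continuous convex function is bounded below on balls. Hence trial steps exist.

Both reductions tend to zero with $\delta$, so small radii are successful if $\eta_k>0$. Under (8) we have $ared_k(s)\ge pred_k(s)-o(\delta)$ and $pred_k(s)\ge(1-\varepsilon_k)a\delta$. Small radii are then successful because $c(\delta)\le c(\Delta)<1$. Finally, each trial in STEP 3 halves $\delta'-\delta$, so there are at most $\lceil\log_2(1/\varepsilon_k)\rceil$ such trials. □

From now on we assume that $\eta_k>0$ or (8) holds at every iteration. Condition (8) concerns one point only and involves no uniformity.

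## 3 Case Studies

### 3.1 Regular Functions

Let $X=R^n$, let $f$ be regular, and let $P$ be a compact set of parameters. Suppose that $\phi(x,p)(s)$ is upper semicontinuous in $(x,p)$ for each $s$, and that
$$\phi(x,p)(0)=f(x),\qquad \phi(x,p)'(0;d)=f^\circ(x;d)\quad\text{for all }d.$$
Fix $\kappa\ge0$. Let $\mathcal M(x)$ consist of functions $m$ such that $m(0)=f(x)$, $m+\frac\kappa2\|\cdot\|^2$ is convex, and $m\le\phi(x,p)$ for some $p\in P$.

The main case is $m=\phi(x,p)$, and then (8) holds. This is the setting of Dennis, Li and Tapia for weakly convex models, with continuity relaxed to upper semicontinuity. The relaxation admits the model $f(x)+f^\circ(x;s)$. The inequality $m\le\phi$ also admits linear models built from an arbitrary element of $\partial f(x)$.

The standard theorems for bundle methods, gradient sampling and the subgradient method assume, respectively, semismoothness (Mifflin 1977), continuous differentiability on an open dense set (Burke, Lewis and Overton 2005), and a Sard-type property (Davis et al. 2020). A regular function need not have any of these. Randomized Goldstein methods (Zhang et al. 2020) apply to Lipschitz functions more generally and have complexity bounds, but they average many gradients. Li and Cui (2025) survey the construction of descent directions from such enlarged subdifferentials.

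**Proposition 3.1** *Assumptions 2.1 through 2.3 hold, and*
$$\sigma(z)\ge\operatorname{dist}(0,\partial f(z)),\qquad L(z)\le\max_{g\in\partial f(z)}\|g\|.$$

**Proof.** Assumption 2.1 holds by construction. Let $x_i\to z$, $s_i\to0$, $m_i\in\mathcal M(x_i)$ and $g_i\in\partial m_i(s_i)$. Passing to a subsequence, we have $m_i\le\phi(x_i,p_i)$ with $p_i\to p$.

Put $\tilde m_i=m_i+\frac\kappa2\|\cdot\|^2$. By upper semicontinuity, the $\tilde m_i$ are uniformly bounded above at the vertices of a cube containing $B(0,2)$, and hence on that ball. Since $\tilde m_i(0)\to f(z)$, convexity makes them uniformly Lipschitz on $B(0,1)$. So $\{g_i\}$ is bounded and $\tilde m_i(s_i)\to f(z)$.

Let $g$ be an accumulation point of $\{g_i\}$. Taking limits in $\langle g_i+\kappa s_i,u-s_i\rangle\le\tilde m_i(u)-\tilde m_i(s_i)$ gives
$$\langle g,u\rangle\le\phi(z,p)(u)-f(z)+\tfrac\kappa2\|u\|^2\quad\text{for all }u.$$
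With $u=td$ and $t\downarrow0$ we obtain $\langle g,d\rangle\le f^\circ(z;d)$, that is, $g\in\partial f(z)$.

Consequently, for each $\varepsilon>0$ there is $r>0$ with $G_r(z)\subset\partial f(z)+B(0,\varepsilon)$. This proves Assumption 2.2 and the two bounds. For $g\in G_r(z)$ and $x$ close to $z$, regularity gives
$$\langle g,x-z\rangle\le f'(z;x-z)+\varepsilon\|x-z\|\le f(x)-f(z)+2\varepsilon\|x-z\|,$$
which is Assumption 2.3. □

### 3.2 Convex Functions of Newton Differentiable Maps

Let $f=h\circ F$, where $F:X\to Y$ is Newton differentiable with derivative $\mathcal J$. Assume that either $\dim Y<\infty$ and $h:Y\to R$ is convex, or $h$ is the norm of $Y$. Let $\mathcal M(x)$ consist of models
$$m(s)=h(F(x)+Js)+\tfrac12\langle s,Hs\rangle,\qquad J\in\mathcal J(x),\quad H=H^*,\quad\|H\|\le\kappa. \tag{9}$$

For $F\in C^1$, these are the composite models, with bounded curvature terms, in the case studies of Dennis, Li and Tapia. Here $F$ may be nonsmooth and $f$ need not be regular. The choice $Y=R$, $h(y)=y$ covers every semismooth objective on $R^n$. This includes the nonregular function $\max(0,\min(x_1,x_2))$, which those authors mention and set aside.

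**Proposition 3.2** *Assumptions 2.1 through 2.3 hold. If $X$ and $Y$ have finite dimension and $\mathcal J=\partial F$, then $\sigma(z)\ge\operatorname{dist}(0,D(z))$, where*
$$D(z)=\operatorname{conv}\{J^T\xi:\ J\in\partial F(z),\ \xi\in\partial h(F(z))\}. \tag{10}$$

**Proof.** Assumption 2.1 is clear. Every $g\in\partial m(s)$ has the form $g=J^*\xi+Hs$ with $\xi\in\partial h(F(x)+Js)$. This gives Assumption 2.2.

For both kinds of $h$, the map $\partial h$ is upper semicontinuous in norm. For the norm of $Y$, this holds because the gradient is continuous away from $0$ and $\partial h(0)$ contains all other subgradients. So there is $\xi_0\in\partial h(F(z))$ with $\|\xi-\xi_0\|=o(1)$ as $(x,s)\to(z,0)$, uniformly over the choices of $J$, $H$ and $\xi$. By (6),
$$\langle g,x-z\rangle=\langle\xi_0,F(x)-F(z)\rangle+o(\|x-z\|)\le h(F(x))-h(F(z))+o(\|x-z\|).$$
This is Assumption 2.3. In finite dimensions, upper semicontinuity of $\partial F$ gives $G_r(z)\subset D(z)+B(0,\varepsilon)$ for small $r$. □

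The set $D(z)$ equals $\partial f(z)$ if $F\in C^1$ or if $h$ is differentiable at $F(z)$ (Clarke 1983, Theorems 2.3.10 and 2.6.6).

Condition (8) holds if $F$ is differentiable at $x_k$ and $J=F'(x_k)$. In finite dimensions, the steps satisfying (3) form a set with nonempty interior. By Rademacher's theorem, all trial points can therefore be chosen where $F$ is differentiable. If $x_0$ is such a point, the algorithm can be run with all $\eta_k=0$.

### 3.3 Nonsmooth Equations

To solve $F(x)=0$, take $f=\|F\|$ and $H=0$ in (9). Exact trial steps are then Newton or Levenberg–Marquardt steps.

Existing globalizations of the semismooth Newton method rely on additional structure. Examples are a differentiable merit function (De Luca, Facchinei and Kanzow 1996), a search along the path of a nonsmooth approximation (Ralph 1994), a contraction property (Alphonse et al. 2024), and a differentiable convex dual problem (Wachsmuth 2025). Wachsmuth also points out that several analyses in function space must assume that strong accumulation points exist.

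Call $\mathcal J$ *$(\mu,\Lambda)$-nonsingular at $z$* if $z$ has a neighborhood $U$ such that every $J\in\operatorname{conv}\bigcup_{x\in U}\mathcal J(x)$ is invertible, with $\|J\|\le\Lambda$ and $\|J^{-1}\|\le1/\mu$. For $\mathcal J=\partial F$ in $R^n$, this holds for some $\mu$ and $\Lambda$ whenever all matrices in $\partial F(z)$ are nonsingular.

**Proposition 3.3** *Let $\mathcal J$ be $(\mu,\Lambda)$-nonsingular at $z$.*

*(a) If $F(z)\ne0$, then $\sigma(z)\ge\mu$ and $L(z)\le\Lambda$.*

*(b) If $F(z)=0$ and $z$ is an accumulation point of an infinite sequence of iterates, then $x_k\to z$ Q-superlinearly.*

**Proof.** (a) Let $\xi_0=F(z)/\|F(z)\|$. For small $r$, each element of $G_r(z)$ is $J^*\xi$ with $J\in\mathcal J(x)$, $x\in U$, $\|\xi\|=1$ and $\|\xi-\xi_0\|\le\varepsilon$. Its norm is at most $\Lambda$. A convex combination of such vectors is within $\varepsilon\Lambda$ of $\bar J^*\xi_0$, where $\bar J$ is the same combination of the operators. Since $\|\bar J^*\xi_0\|\ge\mu$, the claim follows.

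(b) This is the usual local argument. Let $J_k$ be the operator in $m_k$, and put
$$\omega_k=\|F(x_k)-J_k(x_k-z)\|/\|x_k-z\|.$$
By (6), $\omega_k$ is small when $x_k$ is near $z$, and then
$$(\mu-\omega_k)\|x_k-z\|\le\|F(x_k)\|\le(\Lambda+\omega_k)\|x_k-z\|.$$
Near $z$ the Newton step is shorter than $\Delta$, so $P_k(\Delta)=\|F(x_k)\|$. The trial step for $\Delta$ therefore satisfies $\|F(x_k)+J_ks\|\le\varepsilon_k\|F(x_k)\|$, and hence
$$\mu\|x_k+s-z\|\le\big(\omega_k+\varepsilon_k(\Lambda+\omega_k)\big)\|x_k-z\|.$$

Let $0<\theta<1-c(\Delta)$. Since $F$ is locally Lipschitz, for large $k$ and $x_k$ near $z$ we obtain
$$\|x_k+s-z\|\le\theta\|x_k-z\|,\qquad\|F(x_k+s)\|\le\theta\|F(x_k)\|.$$
The second inequality makes $\Delta$ successful. By induction $x_k\to z$. Since $\theta$ is arbitrary, the convergence is superlinear. □

## 4 Convergence Analysis

### 4.1 The Main Theorem

We first show that near a nonstationary point the subproblem has a stable solution, directed along a negative model slope.

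**Lemma 4.1** *Let $\tilde m=m+\frac\kappa2\|\cdot\|^2$ be convex and continuous, and let $e$ be a unit vector. Suppose that $\langle g,e\rangle\ge\sigma_0>0$ and $\|g\|\le L_0$ for all $g\in\partial m(s)$ with $\|s\|\le r$. Let $0<\delta\le r$ and $P(\delta)=m(0)-\inf_{\|s\|\le\delta}m(s)$.*

*(a) The function $m$ is $L_0$-Lipschitz on $B(0,r)$, and $\sigma_0\delta\le P(\delta)\le L_0\delta$.*

*(b) If $\kappa\delta\le\sigma_0/2$, there are $s^*$ and $g\in\partial m(s^*)$ such that $s^*=-\delta g/\|g\|$ and*
$$m(s)-m(s^*)\ge\frac{\sigma_0}{4\delta}\|s-s^*\|^2\quad\text{for }\|s\|\le\delta. \tag{11}$$

**Proof.** Integrating the slopes along segments gives the Lipschitz bound and $m(-\delta e)\le m(0)-\sigma_0\delta$. This proves (a).

For (b), let $s^*$ minimize $\tilde m$ on the weakly compact ball $B(0,\delta)$. Then $-\lambda s^*\in\partial\tilde m(s^*)$ for some $\lambda\ge0$, and $\lambda=0$ unless $\|s^*\|=\delta$. The vector $g=-(\lambda+\kappa)s^*$ lies in $\partial m(s^*)$, so $(\lambda+\kappa)\delta\ge\sigma_0$. Hence $\lambda\ge\sigma_0/(2\delta)$ and $\|s^*\|=\delta$. For $\|s\|\le\delta$,
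$$m(s)-m(s^*)\ge\tilde m(s)-\tilde m(s^*)\ge-\lambda\langle s^*,s-s^*\rangle=\frac\lambda2\left(\|s-s^*\|^2+\delta^2-\|s\|^2\right),$$
which implies (11). □

The next lemma is the only place where STEP 3 is used.

**Lemma 4.2** *Let Assumptions 2.1 and 2.2 hold. Let $z$ be an accumulation point of an infinite sequence of iterates, and let $0<\sigma_0<\sigma(z)$ and $L_0>L(z)$. There are $r>0$ and a unit vector $e$ such that $\langle g,e\rangle\ge\sigma_0$ and $\|g\|\le L_0$ on $G_r(z)$, and such that the following hold as $k\to\infty$ in $K=\{k:x_k\in B(z,r)\}$.*

*(a) $\delta_k\to0$. If $c_*>0$, then $\sum_{k\in K}\delta_k<\infty$.*

*(b) There are $t_k>0$, vectors $w_k$, and slopes $g_k\in\partial m_k(s_k^*)$ with $\|s_k^*\|=\delta_k$, such that*
$$x_{k+1}=x_k-t_kw_k,\qquad\|w_k-g_k\|\to0,\qquad f(x_k)-f(x_{k+1})\le t_k\big(c_*L_0\|w_k\|+o(1)\big).$$

**Proof.** Choose $r$ so small that $\operatorname{dist}(0,\operatorname{conv}G_r(z))\ge\sigma_0$ and $G_r(z)\subset B(0,L_0)$. Require also that Assumption 2.1 holds with this $r$ and that $f$ is Lipschitz on $B(z,2r)$. Let $e$ be the direction of the shortest vector in the closed convex hull of $G_r(z)$. Lemma 4.1 then applies to $m_k$ for every $k\in K$.

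Summing (4) up to indices along which $x_k\to z$ gives
$$\sum_kc(\delta_k)\,pred_k(s_k)\le f(x_0)-f(z)+\sum_k\eta_k<\infty. \tag{12}$$
For $k\in K$ we have $pred_k(s_k)\ge(1-\varepsilon_k)\sigma_0\min(\delta_k,r)$. Since $c$ is positive and nondecreasing, (a) follows.

Now let $k\in K$ be large. Then $\delta_k<\Delta$, so some radius $\delta_k'\in(\delta_k,(1+\varepsilon_k)\delta_k]$ had an unsuccessful trial step $s_k'$. Let $s_k^*$ and $g_k$ be given by Lemma 4.1(b) for $\delta=\delta_k$. By (3),
$$m_k(s_k)-m_k(s_k^*)\le\varepsilon_kL_0\delta_k.$$
The point $s_k''=(\delta_k/\delta_k')s_k'$ lies in $B(0,\delta_k)$ and is within $\varepsilon_k\delta_k$ of $s_k'$. Using (3) and $P_k(\delta_k')\ge P_k(\delta_k)$, we find
$$m_k(s_k'')\le m_k(s_k')+L_0\varepsilon_k\delta_k\le m_k(s_k^*)+2L_0\varepsilon_k\delta_k.$$
By (11), both $s_k$ and $s_k''$ are within $O(\sqrt{\varepsilon_k}\,\delta_k)$ of $s_k^*$. In particular $\|s_k-s_k'\|=o(\delta_k)$. Because $f$ is Lipschitz and $s_k'$ violates (4),
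$$ared_k(s_k)\le ared_k(s_k')+o(\delta_k)\le c(\delta_k')L_0\delta_k'+o(\delta_k)=(c_*L_0+o(1))\delta_k.$$

Set $t_k=\delta_k/\|g_k\|$ and $w_k=-s_k/t_k$. Then $\|w_k-g_k\|\le L_0\|s_k-s_k^*\|/\delta_k\to0$. Substituting $\delta_k=t_k\|g_k\|$ in the last display proves (b). □

The following estimate is the heart of the argument. It concerns any finite sequence of points, and it is used with $\alpha$, $\beta$ and $\gamma$ small.

**Lemma 4.3** *Let $y\in X$, let $e$ be a unit vector, and let $\sigma_1,L_1,\gamma>0$ and $0\le c_*\le1$. Let $a<b$. Suppose that $x_{j+1}=x_j-t_jw_j$ with $t_j>0$ for $a\le j<b$, and that for these $j$*

1. *$\langle w_j,e\rangle\ge\sigma_1$ and $\|w_j\|\le L_1$;*
2. *$\langle w_j,x_j-y\rangle\le f(x_j)-f(y)+\gamma\|x_j-y\|$;*
3. *$f(x_j)-f(x_{j+1})\le t_j(c_*L_1\|w_j\|+\gamma)$.*

*Put $T=\sum_{j=a}^{b-1}t_j$, $\alpha=\|x_b-y\|/T$ and $\beta=|f(x_b)-f(y)|/T$. Then*
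$$\sigma_1^2-2\sigma_1\alpha\le c_*L_1^2+2\beta+2\gamma(1+L_1+\alpha). \tag{13}$$

**Proof.** We may assume $\alpha\le\sigma_1$, since otherwise the left side is negative. Let $T_j=\sum_{i=j}^{b-1}t_i$, with $T_b=0$, and let $E=\beta+\gamma(1+L_1+\alpha)$. Conditions 1 and 3 give
$$\|x_j-y\|\le(L_1+\alpha)T,\qquad f(x_j)-f(y)\le(\beta+\gamma)T+c_*L_1^2T_{j+1}+c_*L_1\|w_j\|t_j.$$
By condition 2,
$$\begin{aligned}
\|x_j-y\|^2-\|x_{j+1}-y\|^2&=2t_j\langle w_j,x_j-y\rangle-t_j^2\|w_j\|^2\\
&\le2t_jET+2c_*L_1^2t_jT_{j+1}+t_j^2\big(2c_*L_1\|w_j\|-\|w_j\|^2\big)\\
&\le2t_jET+c_*L_1^2\big(T_j^2-T_{j+1}^2\big).
\end{aligned}$$
The last line uses $2c_*L_1\|w_j\|-\|w_j\|^2\le c_*^2L_1^2\le c_*L_1^2$. Summing over $j$ yields
$$\|x_a-y\|^2\le(\alpha^2+2E+c_*L_1^2)T^2.$$
On the other hand, $\langle x_a-x_b,e\rangle\ge\sigma_1T$, so $\|x_a-y\|\ge(\sigma_1-\alpha)T$. The two bounds give (13). □

**Theorem 4.4** *Let Assumptions 2.1 through 2.3 hold, and suppose that $c_*>0$ or $\dim X<\infty$. Every strong accumulation point $z$ of an infinite sequence of iterates satisfies*
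$$\sigma(z)^2\le c_*L(z)^2.$$
*In particular, if $\dim X<\infty$ and $c_*=0$, then $\sigma(z)=0$.*

**Proof.** We may assume $\sigma(z)>0$. Fix $0<\sigma_0<\sigma(z)$ and $L_0>L(z)$, and use the notation of Lemma 4.2. Fix $\varepsilon\in(0,\sigma_0)$ and put
$$\sigma_1=\sigma_0-\varepsilon,\qquad L_1=L_0+\varepsilon,\qquad\gamma=2\varepsilon.$$
For all large $j\in K$ we have $\|w_j-g_j\|\le\varepsilon$, and conditions 1 and 3 of Lemma 4.3 hold.

For $y\in X$, let $r(y)$ be a radius given by Assumption 2.3 for $y$ and $\varepsilon$. Since $\|s_j^*\|=\delta_j\to0$, condition 2 also holds for all large $j\in K$ with $x_j\in B(y,r(y))$. We shall find $y$ and a sequence of index ranges on which all three conditions hold and $\alpha,\beta\to0$.

*Case 1: $x_k\to z$.* Take $y=z$, fix a large index $a$, and let $b\to\infty$. Since $T\ge t_a>0$, both $\alpha$ and $\beta$ tend to zero.

*Case 2: $x_k\not\to z$.* There is $\rho\in(0,r]$ such that infinitely many iterates lie outside $B(z,\rho)$. Choose $p_i\to\infty$ with $x_{p_i}\to z$ and $x_{p_i}\in B(z,\rho/4)$. Let $b_i$ be the first index after $p_i$ with $x_{b_i}\notin B(z,\rho)$. All indices $p_i\le j<b_i$ belong to $K$, and their radii add up to at least $3\rho/4$. By Lemma 4.2(a), this is impossible if $c_*>0$. Hence $\dim X<\infty$.

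Since $\delta_{b_i-1}\to0$, we may pass to a subsequence for which $x_{b_i}\to y$ with $\|y-z\|=\rho$. Let $\rho'=\min(r(y),\rho/2)$. For large $i$, let $a_i$ be the smallest index such that $x_{a_i},\dots,x_{b_i}$ all lie in $B(y,\rho')$. Then $a_i>p_i$, because $x_{p_i}\notin B(y,\rho')$. Moreover
$$\|x_{a_i}-y\|\ge\rho'-\delta_{a_i-1}\to\rho'.$$
So for large $i$ we have $a_i<b_i$ and $\|x_{a_i}-x_{b_i}\|\ge\rho'/2$. On the range from $a_i$ to $b_i$, the three conditions hold and $T\ge\rho'/(2L_1)$. Since $x_{b_i}\to y$, again $\alpha,\beta\to0$.

In either case, (13) gives
$$(\sigma_0-\varepsilon)^2\le c_*(L_0+\varepsilon)^2+4\varepsilon(1+L_0+\varepsilon).$$
Let $\varepsilon\downarrow0$, and then let $\sigma_0\uparrow\sigma(z)$ and $L_0\downarrow L(z)$. □

### 4.2 Consequences for the Case Studies

The first two consequences follow directly from Lemma 2.2, Propositions 3.1 and 3.2, and Theorem 4.4.

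**Corollary 4.5** *In the setting of §3.1, every terminal iterate or accumulation point $z$ satisfies*
$$\operatorname{dist}(0,\partial f(z))\le\sqrt{c_*}\max_{g\in\partial f(z)}\|g\|.$$
*If $c_*=0$, then $0\in\partial f(z)$. If $m_k=\phi(x_k,p_k)$ for all $k$, one may take all $\eta_k=0$.*

**Corollary 4.6** *In the setting of §3.2, let $X$ and $Y$ have finite dimension, let $F$ be semismooth with $\mathcal J=\partial F$, and let $c_*=0$. Every terminal iterate or accumulation point $z$ satisfies $0\in D(z)$. For $f=\|F\|_2$ this means that $J^TF(z)=0$ for some $J\in\partial F(z)$.*

The iterates remain in $\{x:f(x)\le f(x_0)+\sum\eta_k\}$. In finite dimensions, accumulation points therefore exist whenever this set is bounded. For equations we obtain convergence of the whole sequence.

**Theorem 4.7** *In the setting of §3.3, suppose that one of the following holds.*

*(a) $X=Y=R^n$, $F$ is semismooth, $\mathcal J=\partial F$, every matrix in every $\partial F(x)$ is nonsingular, $\|F\|$ has bounded level sets, and $c_*=0$.*

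*(b) $X$ and $Y$ are Hilbert spaces, $\mathcal J$ is $(\mu,\Lambda)$-nonsingular at every point with the same $\mu$ and $\Lambda$, and $0<c_*<(\mu/\Lambda)^2$.*

*Then, from every $x_0$, the algorithm either stops at a zero of $F$ or converges strongly and Q-superlinearly to one.*

**Proof.** If the algorithm stops at $x_k$, then $J_k^*\xi=0$ for some subgradient $\xi$ of the norm at $F(x_k)$. Hence $\xi=0$ and $F(x_k)=0$. Suppose that it does not stop.

Under (a), the iterates are bounded and have an accumulation point. Under (b), a multiple of the Newton step shows that
$$P_k(\delta)\ge\min(\mu\delta,\|F(x_k)\|).$$
Also $\|F(x_k)+J_ks_k\|\le\|F(x_k)\|$, so $\mu\|s_k\|\le2\|F(x_k)\|$. Therefore
$$pred_k(s_k)\ge\tfrac12(1-\varepsilon_k)\mu\|s_k\|.$$
Summing (4) and using $f\ge0$ and $c_*>0$, we obtain $\sum\|s_k\|<\infty$. By completeness, the iterates converge strongly.

In both cases there is thus an accumulation point $z$. If $F(z)\ne0$, Proposition 3.3(a) gives $\sigma(z)^2>c_*L(z)^2$, contrary to Theorem 4.4. So $F(z)=0$, and Proposition 3.3(b) completes the proof. □

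As an illustration of (b), let $\Omega$ have finite measure, let $q>2$, and let $b\in L^q(\Omega)$. Let $A:L^2(\Omega)\to L^q(\Omega)$ be bounded and linear with $\langle Au,u\rangle\ge0$. The map
$$F(u)=u-\max(0,b-Au)$$
is Newton differentiable on $L^2(\Omega)$ with derivative $I+\chi A$, where $\chi$ is the indicator function of $\{b>Au\}$ (Hintermüller, Ito and Kunisch 2002). Convex combinations of these operators have the same form, with $0\le\chi\le1$.

Let $\|A\|$ be the operator norm on $L^2$. If $(I+\chi A)u=y$, then
$$\|u\|^2-2\|u\|\|y\|\le\|y-u\|^2\le\langle Au,y-u\rangle\le\|A\|\|u\|\|y\|,$$
so $\|u\|\le(2+\|A\|)\|y\|$. The same bound holds for $t\chi$ with $0\le t\le1$, so $I+\chi A$ is invertible by the method of continuity. Theorem 4.7(b) applies with $\mu=1/(2+\|A\|)$ and $\Lambda=1+\|A\|$. The operator $A$ need not be symmetric or small.

### 4.3 Limits of the Theory

In the examples, $X=R^2$, $x=(u,v)$, and the subproblems are solved exactly.

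**Example 4.8 (the classical rule fails, and STEP 3 is needed).** Let $f=2|u|+v$ and
$$m(x)(s)=v+s_2+2|4u+s_1|-6|u|.$$
This model is convex in $s$, Lipschitz in $x$, and agrees with $f$ to first order at every point. All the assumptions of Dennis, Li and Tapia hold. For $u\ne0$ and $\delta=\sqrt5\,t$ with $t<2|u|$, the trial step is $-t(2\operatorname{sgn}u,1)$.

For $t=3|u|/2$, the function increases. For $t=3|u|/4$, the ratio of actual to predicted reduction is $7/15$, and $u$ is replaced by $-u/2$. Run their algorithm from $(1,0)$ with radius $3\sqrt5/2$, reduction factor $1/2$, and constants $c_0<7/15\le c_1$. It alternates between these two trials and converges to $(0,-3/2)$, which is not stationary. Their proof treats the model error as uniformly small near the limit, and their assumptions do not provide this.

Now use linear models in our algorithm, with $\Delta=3\sqrt5/2$, $\eta_k=0$ and any threshold $c\le7/15$, but omit STEP 3. For $t\ge3|u|/2$ the actual reduction is $4|u|-3t<0$. The same sequence of points is generated.

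**Example 4.9 (the constant is optimal).** This computation is that of Asl and Overton (2020). Let $f=a|u|+v$, use linear models with slopes $g_k=(\pm a,1)\in\partial f(x_k)$, and let $\eta_k>0$. Suppose $c_*>1/(1+a^2)$. Write $s_k=-t_kg_k$ and $T=t_0+\dots+t_{k-1}$. Summing (4) gives
$$c_*(1+a^2)T-\sum_j\eta_j\le f(x_0)-f(x_k)\le a|u_0|+T.$$
So $T$ is bounded, whatever the radius rule, and the iterates converge to some $z$. Off the axis $u=0$ we have $\sigma=L>0$, so by Theorem 4.4 the limit lies on the axis. There $\sigma(z)^2/L(z)^2=1/(1+a^2)$, which can be arbitrarily close to $c_*$.

**Example 4.10 (Assumption 2.3 cannot be dropped).** Let $\Delta=1/2$, $c(\delta)=\delta$, $\eta_k=0$ and $u_k=2^{-k-1}$. Use linear models for
$$f(u,v)=v+\varphi(u-v),\qquad\varphi(u)=u^2/3+\psi(u).$$
Let $Z$ consist of the $u_k$ and the points $(1-2^{-i})u_{k+1}$ with $1\le i\le\lceil\log_2(1/\varepsilon_k)\rceil$. This set accumulates only at $0$. We can therefore take $\psi$ to be a Lipschitz sum of narrow smooth bumps around the $u_k$, vanishing on $Z$ and on $(-\infty,0]$, with $\varphi'(u_k)=1$.

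At $(u_k,0)$ the gradient is $(1,0)$. If $\psi(u_k-\delta)=0$, the radius $\delta$ is successful exactly when $\delta\le u_k/2$. So STEP 2 ends with $\delta=u_k/2$, and every trial in STEP 3 fails. The iterates are $(u_k,0)\to0$. Every generalized gradient of $f$ has coordinate sum $1$, so the limit is not stationary.

Finally, the Hilbert norm in (3) cannot be replaced by an arbitrary norm. With linear models and the $\ell_\infty$ ball, the method becomes sign descent. Karimireddy et al. (2019) give a convex polyhedral function on which sign descent fails for every choice of step lengths.

## 5 Conclusions

Pointwise conditions on the models do support a unified global convergence theory for TR methods, once the accepted radius is made nearly maximal. The required condition is the one-sided inequality (7). It follows from Clarke regularity, and it also follows from Newton differentiability, the hypothesis used in the local theory of the semismooth Newton method.

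The theory has restrictions. It needs a Hilbert ball, weakly convex models with locally bounded slopes, and asymptotically exact subproblem solutions. In these respects it is narrower than the framework proposed by Dennis, Li and Tapia. The stationarity obtained is of Clarke type. In infinite dimensions the threshold must be chosen below $(\mu/\Lambda)^2$. We prove no bound on the number of iterations before the local phase begins, and we make no claim about practical efficiency.
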